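# Visual Autoregressive Attention Needs $d$, $n^{\alpha}d$ or $n^2d$ Memory Under Sparse Image Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the worst case, the KV cache of a Visual Autoregressive transformer with an $n\times n$ final scale needs $\Omega(n^2d)$ bits. The hard instances have unrelated keys and adversarial queries, so they say little about images. We determine the optimal memory of an attention head whose queries, keys and values all come from one scale-invariant feature pyramid with a hidden Markov tree sparsity prior. For high-dimensional heads, the answer depends on the query-key matrix only through its trace and Frobenius norm, and it has three phases. Diffuse heads need $\Theta(d)$ bits, independently of the resolution. Local heads need $\Theta(n^2d)$ bits. Frozen heads need $n^{\alpha+o(1)}d$ bits, where $\alpha\in(1,2]$ is given by an eigenvalue formula and is below $2$ for every sparse prior. The upper bounds use one-pass eviction and quantization, and the lower bounds hold for all encodings. Sparsity can therefore break the quadratic barrier, but it can also raise the memory of a fixed head from $\Theta(d)$ to more than $nd$.

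## 1 Introduction

Visual Autoregressive (VAR) transformers [TJY+24] generate an image as a pyramid of feature maps, each obtained by up-interpolating the previous map and adding a residual. Every scale attends to itself and to all earlier scales. The resulting key-value (KV) cache is a main obstacle to generation at high resolution.

Cao, Li, Ke, Liang, Shi and Song [CLK+25] formalized the compression of this cache. Adapting an argument of Haris and Onak [HO25], they proved that $\Omega(n^2d)$ bits are necessary when the last scale is $n\times n$ and $d=\Omega(\log n)$. Their instance has nearly orthogonal keys, arbitrary values, and queries aimed at single keys. An image pyramid is different: each token inherits most of its content from coarser scales, and its details are sparse. The authors of [CLK+25] point to sparsity priors as a possible way around their bound, but prove no theorem about them. Haris and Onak ask whether distributional assumptions allow sublinear space.

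**Problem 1.1.** How much memory does VAR attention need when its features have the statistics of images?

**Problem 1.2.** How does the answer depend on sparsity?

We use a classical image model [CNB98, WSW01] that combines scale invariance, sparsity, and persistence of detail across scales.

**Definition 1.3** (Sparse pyramid prior, informal version of Definition 3.1). Each token equals its parent plus a Gaussian residual. The amplitude $\sigma$ of the residual is set by a hidden state, which passes from parent to child according to a Markov matrix $P$.

Let $N=\log_2 n$, and let $W=W_QW_K^\top$ be the query-key matrix of a head. Its *sharpness* and *locality* are
$$\beta=\sqrt N\,\|W\|_F,\qquad \tau=\operatorname{tr}W .$$
Let $\Phi(b)$ be the natural logarithm of the top eigenvalue of $4P\operatorname{diag}(e^{b^2\sigma^2/2})$. Let $\beta_c$ minimize $\Phi(b)/b$ over $b>0$, and let $\gamma$ be the minimum. Put
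$$F(b)=\begin{cases}\Phi(b),& b\le\beta_c,\\ \gamma b,& b\ge\beta_c,\end{cases}\qquad\qquad \alpha=\frac{\Phi(\beta_c)}{\ln 4}.$$

**Theorem 1.4** (Memory under sparse image priors, informal version of Theorems 4.4, 4.6 and 4.7). Suppose $W$ has stable rank $\omega(\log n)$ and the values are not determined by the queries and keys. The optimal number of bits for approximating attention to small constant error is as follows.

| Phase | Condition | Memory | Tokens to keep |
|---|---|---|---|
| Diffuse | $\beta<\beta_c,\ \tau<F(\beta)$ | $\Theta(d)$ | the first $O(1)$ scales |
| Frozen | $\beta>\beta_c,\ \tau<F(\beta)$ | $n^{\alpha+o(1)}d$ | those with large whitened keys |
| Local | $\tau>F(\beta)$ | $\Theta(n^2d)$ | all |

Moreover $1<\alpha\le2$, with $\alpha=2$ only when the amplitude is constant.

For example, let each residual be nonzero independently with probability $\rho$, with variance $1/\rho$ when it is nonzero. The constants are approximately:

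| $\rho$ | $1$ | $0.5$ | $0.1$ | $0.01$ |
|---|---|---|---|---|
| $\beta_c$ | $1.67$ | $1.21$ | $0.64$ | $0.26$ |
| $\alpha$ | $2$ | $1.70$ | $1.37$ | $1.19$ |

These priors all have the same covariance. Take $\tau=0$ and pass from $\rho=1$ to $\rho=0.1$. The memory of a head with $\beta=2$ falls from about $n^2d$ to about $n^{1.37}d$. The memory of a head with $\beta=1$ *rises* from $\Theta(d)$ to about $n^{1.37}d$.

### 1.1 Our Contributions

- We give matching upper and lower bounds for average-case KV-cache compression throughout the three open phases. The lower bounds hold even if the decoder receives every key for free.
- We find the exact effect of sparsity on the memory exponent. Every sparse prior makes frozen heads truly sub-quadratic, and none brings them down to $nd$.
- We prove an average-case replacement for the Multi-Index reduction of [CLK+25]. It applies when Bob cannot choose his queries and they are correlated with each other and with the keys.

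### 1.2 Roadmap

Section 2 discusses earlier work. Section 3 defines the model and collects tools. Section 4 proves the bounds, and Section 5 concludes.

## 2 Related Work

We review empirical work on VAR caches, worst-case theory, and the probabilistic background.

### 2.1 Visual Autoregressive Models

Next-scale prediction was introduced in [TJY+24]. Recent compression methods treat different types of heads differently [QJL+26], or combine a few early scales with local windows [LWB+26]. Theorem 1.4 gives a model in which distinct types of heads provably occur. Key norms have been used for eviction in language models [DZSM24], although there the small keys are retained.

### 2.2 KV Cache Compression

After [HO25, CLK+25], nearly tight worst-case bounds were obtained for bounded norms [CFI+26a] and for bounded key-query similarity [CFI+26b]. These bounds are exponential in the size of the logits. Under our prior the logits of a typical query spread over an interval of length $\Theta(\log n)$, so they give at best a power of $n$, even for diffuse heads. The lower bounds of [CFI+26b] also concern only weighted subsets of tokens. Other recent work treats compression as sparse approximation of a measure [HAP+26], or studies top-$k$ selection within one attention row [YL26]. We bound the length of an arbitrary encoding that must serve all rows.

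### 2.3 Phase Transitions in Attention

Softmax over random keys was related to the random energy model in [LM24, GG25]. The latter uses the same $\sqrt{\log n}$ scale of logits as we do and identifies a condensation transition. On a pyramid, an attention row is instead a polymer on a tree [DS88]. Lemma 3.5 collects classical facts about that object [KP76, Big76, Big92]. We also borrow Gaussian integration by parts for overlaps [BK04, AZ14] and second moments with a barrier [Bra78]. Freezing itself is well known. Our contribution is the memory bounds and the exponent $\alpha$.

## 3 Preliminary

Section 3.1 defines the prior and Section 3.2 the compression problem. Sections 3.3 and 3.4 contain the analytic and probabilistic tools.

Throughout, $n=2^N$ and $N\to\infty$. Constants $c,C>0$ may depend on fixed parameters, but not on $N$ or the dimensions. In a product such as $C\eta$ with a small parameter $\eta$, the constant does not depend on $\eta$. We write "w.h.p." for probability tending to $1$, and $O_P(1)$ for a sequence bounded in probability. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

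### 3.1 Sparse Pyramid Prior

The tokens form a complete $4$-ary tree $\mathcal T$ of depth $N$ with root $o$. Depth $j$ is the $2^j\times2^j$ scale. We write $|y|$ for the depth of $y$, $y_j$ for its ancestor at depth $j$, and $x\wedge y$ for the last common ancestor. We write $w\preceq y$ if $w$ is $y$ or an ancestor of $y$.

**Definition 3.1** (Sparse pyramid prior). Fix a finite stochastic matrix $P$ with positive entries and stationary law $\pi$. Fix amplitudes $\sigma(a)\ge0$ with $\sum_a\pi(a)\sigma(a)^2=1$. The root has state $a_o\sim\pi$, and each child of $y$ independently draws its state from $P(a_y,\cdot)$. Put $\sigma_y=\sigma(a_y)$. With independent $\xi_y\sim\mathcal N(0,I_D)$, the features are
$$X_o=0,\qquad X_y=X_{\mathrm{parent}(y)}+\sigma_y\xi_y .$$
The *energy* of $y$ is $R_y=\sum_{o\ne w\preceq y}\sigma_w^2$. The prior is *sparse* if $\sigma$ is not constant. We write $\sigma_*=\max_a\sigma(a)\ge1$.

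This is a residual pyramid with nearest-neighbor up-interpolation. Its covariance is $\mathbb E X_xX_y^\top=|x\wedge y|\,I_D$, the dyadic analogue of the inverse-square power spectrum of natural images [Fie87]. A fixed channel covariance can be absorbed into the weights.

### 3.2 KV-Cache Compression Under the Prior

**Definition 3.2** (Head). Fix $\beta>0$, $\tau\in\mathbb R$ and $\kappa>0$. A head consists of deterministic matrices $W_Q,W_K,W_V\in\mathbb R^{D\times d}$ for each $N$. With $W=W_QW_K^\top$, we require:

1. $\sqrt N\|W\|_F=\beta$ and $\operatorname{tr}W=\tau$.
2. $N\|W\|\to0$.
3. $\|W_V\|\le1$, and $\|\Pi W_Vz\|\ge\kappa\|z\|$ for all $z$. Here $\Pi$ projects onto the orthogonal complement of the columns of $W_Q$ and $W_K$.

Condition 2 says that the stable rank $\|W\|_F^2/\|W\|^2$ is $\omega(N)$, so $d=\omega(\log n)$. Condition 3 reflects the multi-head layout, in which $D$ is larger than $d$. Some such condition is needed for lower bounds, since otherwise the queries could reveal the values. Every pair $(\beta,\tau)$ occurs whenever $d=\omega(N)$: take $D=3d$, $W_K^\top=(I,0,0)$, $W_V^\top=(0,0,I)$ and $W_Q^\top=(\frac\tau dI,sI,0)$ for a suitable $s$.

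The cache $(\mathsf K_N,\mathsf V_N)$ consists of the keys $W_K^\top X_y$ and values $v_y=W_V^\top X_y$ of all $y\in\mathcal T$, including the last scale. The batch $Q_N$ consists of the queries $W_Q^\top X_x$ of the $n^2$ leaves. The logits, weights and outputs are
$$\ell_x(y)=X_x^\top WX_y,\qquad \mu_x(y)=\frac{e^{\ell_x(y)}}{\sum_{y'\in\mathcal T}e^{\ell_x(y')}},\qquad O_x=\sum_{y\in\mathcal T}\mu_x(y)v_y .$$

**Definition 3.3** (Average-case KV-cache compression). Alice and Bob know the prior and the head, and share a random string. Alice sees the cache and sends $M$ bits. Bob sees these bits and $Q_N$, and outputs a vector $\widehat O_x$ for every leaf. Let $M_\varepsilon$ be the least $M$ for which they can ensure
$$\Pr\big[\|\widehat O_x-O_x\|>\varepsilon\sqrt d\,\big]\le\varepsilon .$$
The probability is over the pyramid, the random string and a uniform leaf $x$.

The unit $\sqrt d$ is the typical size of the contribution of one scale to a value.

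Put $q_x=W^\top X_x$. This vector is determined by the query and lies in the column space of $W_K$. Let $k_y$ be the projection of $X_y$ onto that space, which has dimension $d'$ with $\omega(N)\le d'\le d$. This *whitened key* is determined by the key, and $\ell_x(y)=\langle q_x,k_y\rangle$.

Since $d'=\omega(N)$, Gaussian concentration and a union bound show that the following event $\mathcal G$ holds w.h.p. For all $y$, we have $\|k_y\|^2=(1+o(1))R_yd'$, and both $W_V^\top\xi_y$ and the projection of $\xi_y$ onto the key space have norm at most $2\sqrt d$.

### 3.3 The Critical Constants

Let $\psi(t)$ be the logarithm of the top eigenvalue of $P\operatorname{diag}(e^{t\sigma^2})$, so that $\Phi(b)=\ln4+\psi(b^2/2)$. By the Perron–Frobenius theorem, $\psi$ is analytic. Uniformly for $t$ in compact sets,
$$\mathbb E[e^{tR_y}\mid a_o=a]=e^{|y|\psi(t)}\big(h_t(a)+O(e^{-c|y|})\big),\qquad c\le h_t(a)\le C. \tag{1}$$
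Hence $\psi$ is convex. Jensen's inequality gives $\psi(t)\ge t$, with equality at $0$, so $\psi'(0)=1$.

It follows that $\Phi''\ge1$. Thus $b\Phi'(b)-\Phi(b)$ increases strictly from $-\ln4$ to $\infty$ on $[0,\infty)$. Its unique zero is $\beta_c$, and $\Phi(b)/b$ decreases strictly on $(0,\beta_c]$. Put
$$t_c=\beta_c^2/2,\qquad\lambda=\psi'(t_c),\qquad\theta=t_c\lambda .$$
Then
$$\gamma=\Phi'(\beta_c)=\beta_c\lambda,\qquad \Phi(\beta_c)=\beta_c\gamma=\gamma^2/\lambda=2\theta,\qquad e^{\theta N}=n^\alpha. \tag{2}$$

**Lemma 3.4.** We have $1<\alpha\le2$ and $\beta_c\le\sqrt{2\ln4}$. Both upper bounds are strict exactly for sparse priors. The infimum of $\alpha$ over all priors is $1$.

*Proof.* Convexity gives $0<t_c\le\psi(t_c)\le\theta$, and (2) gives $2\theta=\ln4+\psi(t_c)$. Therefore $\ln2<\theta\le\ln4$ and $t_c\le\ln4$.

If $\sigma\equiv1$, then $\psi(t)=t$ and both upper bounds are attained. Otherwise $\sigma_*>1$ and $\psi(t)\ge t\sigma_*^2-C$, so $\psi$ is not affine. Being analytic, it is strictly convex, and both bounds are strict.

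For the example in Section 1, $\psi(t)=\ln(1-\rho+\rho e^{t/\rho})$. Put $z=t_c/\rho$ and $\tilde\rho=\rho e^z/(1-\rho+\rho e^z)$. Then $\theta=z\tilde\rho$, so $\tilde\rho\le\min\{\rho e^z,(\ln4)/z\}\to0$ as $\rho\to0$. Hence $\psi(t_c)=\ln\frac{1-\rho}{1-\tilde\rho}\to0$ and $\alpha\to1$. ∎

The exponent $\theta$ counts tokens of high energy. By (1) and Markov's inequality, for $s\ge0$,
$$\mathbb E\,\#\{y:R_y\ge(\lambda-s)N\}\le Ce^{N\Phi(\beta_c)-t_c(\lambda-s)N}=Ce^{(\theta+t_cs)N}. \tag{3}$$

### 3.4 Branching Random Walks

We use two standard inequalities.

- *Hanson–Wright* [RV13]. For a standard Gaussian vector $g$ and a matrix $A$,
$$\Pr[|g^\top Ag-\operatorname{tr}A|>s]\le2\exp\big(-c\min\{s^2/\|A\|_F^2,\ s/\|A\|\}\big).$$
- *von Bahr–Esseen* [vBE65]. For independent centered variables $U_i$ and $p\in[1,2]$, we have $\mathbb E|\sum_iU_i|^p\le2\sum_i\mathbb E|U_i|^p$.

Let $g_w$ be independent standard normals, and define
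$$S_y=\sum_{o\ne w\preceq y}\sigma_wg_w,\qquad Z_m(b)=\sum_{|y|\le m}e^{bS_y}.$$
By (1), uniformly for $b$ in compact sets and in the root state,
$$c\,e^{m\Phi(b)}\le\mathbb E\sum_{|y|=m}e^{bS_y}\le\mathbb EZ_m(b)\le Ce^{m\Phi(b)}. \tag{4}$$

**Lemma 3.5.** Fix $\delta>0$ and a compact interval $I\subset(0,\infty)$. The following hold uniformly in $b\in I$ and in the root state.

(a) For $K\ge1$, $\Pr[Z_m(b)>Ke^{(F(b)+\delta)m}]\le CK^{-c}e^{-cm}$.

(b) $\Pr[\max_{|y|=m}S_y<(\gamma-\delta)m]\le Ce^{-cm}$.

(c) If $I\subset(0,\beta_c)$, there is $p\in(1,2]$ with $\Phi(pb)\le p\Phi(b)-c$ such that $Y_m=e^{-m\Phi(b)}Z_m(b)$ satisfies
$$\mathbb EY_m^p\le C,\qquad \Pr[Y_m\ge c]\ge c,\qquad \mathbb E|Y_{m'}-Y_m|\le Ce^{-cm}\quad(m'\ge m).$$

*Proof.* (a) For $b\le\beta_c$, use (4) and Markov's inequality. For $b>\beta_c$, first use $Z_m(b)^{\beta_c/b}\le Z_m(\beta_c)$.

(b) We may assume $\delta$ is small. Along one path, $S_y/|y|$ satisfies the Gärtner–Ellis theorem [DZ98], with rate function the Legendre transform of $\Phi-\ln4$. This convex function is $0$ at $0$ and $\ln4$ at $\gamma$, so it is below $\ln4$ on $[0,\gamma)$. The expected number of depth-$L$ nodes with $S_y>(\gamma-\delta)L$ therefore tends to infinity.

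Requiring one more nonnegative step that returns to the root state costs a constant factor. So for some fixed $L$, the number of depth-$L$ nodes with the root state and $S_y\ge(\gamma-2\delta)L$ has mean above $1$. Iterating gives a supercritical Galton–Watson process. Appending fewer than $L$ nonnegative steps shows that $\Pr[\max_{|y|=m}S_y\ge(\gamma-3\delta)m]\ge c$ for large $m$.

Now let $j=\lceil\delta m\rceil$. By a union bound, all nodes at depth $j$ have $S_y\ge-3\sigma_*j$, except with probability $e^{-j}$. Their $4^j$ subtrees are conditionally independent, so the preceding event fails in all of them with probability at most $(1-c)^{4^j}$. Outside these events the maximum is at least $(\gamma-C\delta)m$. Rescale $\delta$.

(c) Choose $p$ with $p\max I<\beta_c$. The bound on $\Phi(pb)$ holds because $\Phi(b)/b$ is strictly decreasing there. Write $\Phi=\Phi(b)$, and let $\mathcal F_j$ contain all variables up to depth $j$. Then
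$$\mathbb E[Y_m\mid\mathcal F_{j+1}]-\mathbb E[Y_m\mid\mathcal F_j]=\sum_{|u|=j}e^{bS_u-j\Phi}U_u ,$$
where the $U_u$ are conditionally independent and centered, with bounded conditional $p$-th moments by (4). By von Bahr–Esseen, this difference has $p$-th moment at most $Ce^{j(\Phi(pb)-p\Phi)}$. Summing gives $\|Y_m-\mathbb E[Y_m\mid\mathcal F_j]\|_{L^p}\le Ce^{-cj}$.

The case $j=0$ gives the moment bound. Together with $\mathbb EY_m\ge c$ and Hölder's inequality, it gives $\Pr[Y_m\ge c]\ge c$. Finally, by (1), $\mathbb E[Y_m\mid\mathcal F_j]$ is within $Ce^{-c(m-j)}$ in $L^1$ of
$$(1-e^{-\Phi})^{-1}\sum_{|u|=j}e^{bS_u-j\Phi}h_{b^2/2}(a_u),$$
which does not depend on $m$. Apply both estimates to $m$ and $m'$ with $j=\lfloor m/2\rfloor$. ∎

## 4 Two Numbers Decide Whether Sub-quadratic Space Is Possible

Section 4.1 describes one attention row. Sections 4.2 and 4.3 give the general upper-bound and lower-bound tools. Sections 4.4, 4.5 and 4.6 treat the three phases.

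### 4.1 The View from One Query

Fix a leaf $x$. By symmetry the choice does not matter. Its *spine* is the path $x_0,\dots,x_N$, together with the states and residuals on it. *Shell $i$* is the set $\{y:x\wedge y=x_i\}$. Write $\ell_i=\ell_x(x_i)$, $b=\|q_x\|$ and $\hat q=q_x/b$. If $b=0$, let $\hat q$ be any unit vector.

For $w$ off the spine, write $\xi_w=g_w\hat q+\xi_w^\perp$ with $\xi_w^\perp\perp\hat q$. Given the spine, the $g_w$ are independent standard normals, and the $\xi_w^\perp$ are centered and independent of each other, of the $g_w$ and of the states. For $y$ in shell $i$,
$$\ell_x(y)=\ell_i+bS^*_y,\qquad S_y^*=\sum_{x_i\prec w\preceq y}\sigma_wg_w. \tag{5}$$
Thus, given the spine, shell $i$ carries the walk of Section 3.4, started in state $a_{x_i}$, with the subtree of one child removed.

**Lemma 4.1.** Fix $\delta>0$. Then $\Pr[|b-\beta|>\delta]\le Ce^{-cN}$, and $b^2\to\beta^2$ in $L^2$. For $i<j$, $m=j-i$ and $K\ge0$, both
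$$|R_{x_j}-R_{x_i}-m|\le\delta m+K\qquad\text{and}\qquad|\ell_j-\ell_i-\tau m|\le\delta m+K$$
hold except with probability $Ce^{-c(m+K)}$.

*Proof.* The bound on $R$ follows from Chernoff's method, (1), and $\psi(t)=t+O(t^2)$.

Condition on the states. Let $u=(\sigma_{x_l})_{l=1}^N$, and let $u'$ be $u$ with the entries outside $(i,j]$ set to zero. Then $\ell_j-\ell_i$ is a Gaussian quadratic form with matrix $uu'^\top\otimes W$. Its trace is $\tau(R_{x_j}-R_{x_i})$, its squared Frobenius norm is at most $Cm$, and its operator norm is at most $CN\|W\|\le C$. Hanson–Wright gives the bound on $\ell$.

Similarly, $b^2$ is a quadratic form with matrix $R_xWW^\top$. Its trace is $\beta^2R_x/N$, and its squared Frobenius norm and operator norm are both $o(1/N)$. This gives the claims about $b$. ∎

### 4.2 Quantizing the Retained Tokens

Alice stores a retained token by subtractive dithering [GS93] with step $\Delta\in(0,1]$. She rounds $(k_y,v_y)/\Delta+u_y$ to an integer vector, where $k_y$ is written in an orthonormal basis of the key space. The $u_y$ are shared, independent and uniform on the centered unit cube. Bob subtracts $u_y$ and rescales. He obtains $(k_y,v_y)+\Delta(e_y,e'_y)$, where the error vectors are uniform on the same cube and independent of the pyramid.

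**Lemma 4.2.** On $\mathcal G$, storing $L$ tokens costs $O(Ld\log(2N/\Delta))$ bits. If the set is closed under taking parents, it costs $O(Ld\log(2/\Delta))$ bits.

Let $\mu$ and $O$ be the attention weights and output of $x$ over the retained set, and let $\widehat O$ be the output after quantization. Put $\Gamma=\sum_y\mu(y)\|v_y-O\|/\sqrt d$. Given a pyramid with $b\le2\beta$, and for $\varepsilon\le1$,
$$\Pr[\|\widehat O-O\|>\varepsilon\sqrt d\,]\le C\Delta(1+\Gamma)/\varepsilon .$$

*Proof.* By a volume comparison, a ball of radius $r\sqrt d$ in $\mathbb R^{2d}$ contains at most $(Cr)^{2d}$ integer points when $r\ge1$. Each stored vector has norm at most $CN\sqrt d/\Delta$. It differs from that of its parent by at most $C\sqrt d/\Delta$. This gives both costs.

Let $\epsilon_y=\Delta\langle q_x,e_y\rangle$. It is subgaussian with scale $b\Delta$, so $\mathbb E|e^{\epsilon_y}-1|\le C\Delta$. We have
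$$\widehat O-O=\frac{\sum_y\mu(y)\big[(e^{\epsilon_y}-1)(v_y-O)+\Delta e^{\epsilon_y}e'_y\big]}{\sum_y\mu(y)e^{\epsilon_y}} .$$
The numerator has expected norm at most $C\Delta(1+\Gamma)\sqrt d$. The denominator is below $1/2$ with probability at most $C\Delta$. ∎

### 4.3 An Average-Case Multi-Index Bound

For $w\ne o$, let $m_x(w)=\sum_{y\succeq w}\mu_x(y)$ and $c_x(w)=\sigma_wm_x(w)$. Then
$$O_x=\sum_{w\ne o}c_x(w)\,W_V^\top\xi_w. \tag{6}$$
Let $\mathcal I$ be the information consisting of all states, all vectors $(I-\Pi)\xi_w$, and the random string. It determines all queries, keys and attention weights.

**Lemma 4.3.** Fix $c_0,p_0>0$. Suppose that for some depth $j\ge1$, each leaf $x$ has an $\mathcal I$-measurable set $H_x$ of depth-$j$ nodes, with $c_x(w)\ge c_0$ for all $w\in H_x$. Suppose that independent uniform leaves $x,x'$ satisfy
$$\Pr[H_x\ne\emptyset]\ge2p_0,\qquad\Pr[H_x\cap H_{x'}\ne\emptyset]\le\chi .$$
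Then $M_\varepsilon=\Omega(d/\chi)$ for $\varepsilon\le\min\{p_0/2,\ c_0\kappa/7\}$, even if Bob is given $\mathcal I$.

*Proof.* Draw independent uniform leaves $x^1,\dots,x^T$, where $T=1+\lfloor p_0^2c_0^2/(4\sigma_*^2\chi)\rfloor$. Call $i$ *fresh* if $c_{x^i}$ has distance at least $c_0/2$ from the span of $c_{x^1},\dots,c_{x^{i-1}}$.

**Bob has many fresh queries.** Choose $w(x)\in H_x$ whenever $H_x\ne\emptyset$. Let $\nu(w)$ be the fraction of leaves with $w(x)=w$, so that $\mathbb E\sum_w\nu(w)^2\le\chi$.

Restrict the vectors $c_x$ to depth $j$. This does not increase distances, and the restrictions have norm at most $\sigma_*$. Let $\Pi_i$ project onto the span of the first $i-1$ restrictions, and let
$$B_i=\{w:\|\Pi_i\mathbf 1_w\|\ge c_0/(2\sigma_*)\}.$$
Since $\sum_w\|\Pi_i\mathbf 1_w\|^2\le T-1$, we have $|B_i|\le p_0^2/\chi$. By Cauchy–Schwarz, $\Pr[w(x^i)\in B_i]=\mathbb E\nu(B_i)\le p_0$.

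So with probability at least $p_0$, the node $w(x^i)$ exists and lies outside $B_i$. The corresponding coordinate of $c_{x^i}-\Pi_ic_{x^i}$ is then at least $c_0/2$, and $i$ is fresh.

**Alice pays for each fresh query.** Condition on $\mathcal I$ and on the leaves. The vectors $W_V^\top\Pi\xi_w$ remain i.i.d. Gaussian, with covariance at least $\kappa^2I_d$. By (6), if $i$ is fresh, then $O_{x^i}$ given the earlier outputs is Gaussian with covariance at least $(c_0\kappa/2)^2I_d$. A ball of radius $\varepsilon\sqrt d$ has volume at most $(2\pi e\varepsilon^2)^{d/2}$. Its conditional probability is therefore at most $(2\sqrt e\,\varepsilon/(c_0\kappa))^d\le2^{-d}$.

For a fixed message $z$, Bob's answers are now fixed. Let $L_z$ count the fresh indices that he answers within $\varepsilon\sqrt d$. Successive conditioning gives $\mathbb E\,2^{dL_z}\le2^T$. Summing over the $2^M$ messages and using Jensen's inequality,
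$$d\,\mathbb E\max_zL_z\le M+T .$$
For the message Alice actually sends, the expected count is at least $(p_0-\varepsilon)T$. Hence $M\ge T(p_0d/2-1)$. ∎

### 4.4 Diffuse Heads Need Only the First Few Scales

**Theorem 4.4.** Suppose $\beta<\beta_c$ and $\tau<\Phi(\beta)$. Then $M_\varepsilon=\Theta(d)$ for every sufficiently small fixed $\varepsilon>0$.

The idea is that fine residuals average out, except along the direction of the query. In that direction they produce a drift that Bob can compute.

*Proof.* Let $O_x^{(m)}$ be the attention output over the tokens of depth at most $m$.

**Alice** stores all tokens of depth at most $J$, for a constant $J$ chosen below.

**Bob** evaluates, with the quantized tokens,
$$O_x^{(J)}+(N-J)\,\Phi'(b)f,\qquad f=W_V^\top\hat q. \tag{7}$$

Choose a compact interval $I\subset(0,\beta_c)$ around $\beta$ and $\delta\in(0,1)$ with $\tau+2\delta\le\Phi$ on $I$. By Lemma 4.1, for a large constant $K$, the spine satisfies
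$$b\in I,\qquad|\ell_i-\tau i|\le\delta i+K,\qquad\|W_V^\top\xi_{x_i}\|\le2\sqrt d\qquad\text{for all }i$$
with probability at least $1-\varepsilon/4$. Condition on such a spine and write $\Phi=\Phi(b)$. Then $e^{\ell_i-i\Phi}\le Ce^{-\delta i}$. The constants below do not depend on $J$.

**Step 1: subtree masses converge.** For $m\in\{J,N\}$, put
$$A_m(w)=e^{-m\Phi}\sum_{y\succeq w,\ |y|\le m}e^{\ell_x(y)},\qquad \mathbf A_m^j=(A_m(w))_{|w|=j}.$$
We claim that
$$\mathbb E\|\mathbf A_m^j\|\le Ce^{-cj}\ \ \text{for all }j,\qquad\mathbb E\|\mathbf A_N^j-\mathbf A_J^j\|\le Ce^{-c(J-j)}\ \ \text{for }j\le J. \tag{8}$$

For $w$ off the spine with $|w|\le m$, we have $A_m(w)=e^{\ell_x(w)-|w|\Phi}\,Y^w_{m-|w|}$, where $Y^w$ is the variable of Lemma 3.5(c) for the subtree of $w$. Sum over such $w$ at depth $j$, shell by shell. By (4), (5) and that lemma,
$$\sum_w\mathbb EA_m(w)^p\le C\sum_{i<j}e^{p\ell_i+(j-i)\Phi(pb)-pj\Phi}\le Ce^{-cj},$$
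$$\sum_w\mathbb E|A_N(w)-A_J(w)|\le Ce^{-c(J-j)}\sum_{i<j}e^{\ell_i-i\Phi}\le Ce^{-c(J-j)}.$$
The Euclidean norm is at most the $\ell^p$ and $\ell^1$ norms, so this handles the coordinates off the spine.

On the spine, $\mathbb EA_m(x_j)\le C\sum_{i\ge j}e^{-\delta i}$. Also, $A_m(x_j)$ is the sum of $\sum_{j\le i\le m}e^{\ell_i-m\Phi}\le Ce^{-cm}$ and of the terms $A_m(w)$, where $w$ ranges over the off-spine children of $x_i$ for $i\ge j$. Each such child contributes at most $Ce^{-\delta i}e^{-c\max(J-i,0)}$ to $\mathbb E|A_N(x_j)-A_J(x_j)|$. The total is at most $Ce^{-cJ}$, which proves (8).

**Step 2: the normalizer is not small.** For each $i<L$, pick an off-spine child $w$ of $x_i$. The events $\{g_w\ge0,\ Y^w_{N-|w|}\ge c\}$ are independent, and each has probability at least $c$. Any one of them bounds $A_N(o)$ below by a positive constant depending on $L$. Since $L$ is arbitrary, $1/A_N(o)=O_P(1)$.

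**Step 3: the outputs converge.** Let $\tilde\xi_w=\xi_w$ on the spine and $\tilde\xi_w=\xi_w^\perp$ off it. Then
$$O_x^{(m)}-m\Phi'(b)f=\frac{B_m+G_mf}{A_m(o)}, \tag{9}$$
where
$$B_m=\sum_{w\ne o}\sigma_wA_m(w)W_V^\top\tilde\xi_w,\qquad G_m=e^{-m\Phi}\sum_{|y|\le m}e^{\ell_x(y)}\big(S_y^*-m\Phi'(b)\big).$$
The $\xi_w^\perp$ are centered and independent of each other and of the coefficients. So depth $j$ contributes at most $C\sqrt d\,\mathbb E\|\mathbf A_m^j\|$ to $\mathbb E\|B_m\|$, and likewise for differences. Use the second bound of (8) for $j\le J/2$ and the first otherwise. This gives
$$\mathbb E\|B_N\|\le C\sqrt d,\qquad\mathbb E\|B_N-B_J\|\le Ce^{-cJ}\sqrt d,\qquad\mathbb E|A_N(o)-A_J(o)|\le Ce^{-cJ}.$$

For $G_m$, use $|z|\le(e^{tz}+e^{-tz})/t$ with $t=(l+1)^{-1/2}$. By (4) at $b\pm t$ and Taylor's theorem,
$$\mathbb E\sum_{|y|=l}e^{bS_y}\,|S_y-l\Phi'(b)|\le C\sqrt{l+1}\;e^{l\Phi}.$$
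Summing over shells $i$ and relative depths $l$,
$$\mathbb E|G_m|\le C\sum_{i+l\le m}e^{-\delta i-(m-i-l)\Phi}\big(\sqrt{l+1}+m-l\big)\le C\sqrt m=o(\sqrt d).$$

Now compare (9) for $m=N$ and $m=J$, using these bounds, Markov's inequality and Step 2. For a large constant $J$ and all large $N$, the vector (7) is within $\varepsilon\sqrt d/2$ of $O_x$ with conditional probability at least $1-\varepsilon/4$. On $\mathcal G$ we have $\Gamma\le CJ$, so Lemma 4.2 with a small constant $\Delta$ gives $M_\varepsilon=O(d)$.

**Lower bound.** With probability bounded below, all four nodes at depth $1$ have amplitude $\sigma_*$. By Step 2, $\mu_x(o)\to0$ in probability, so w.h.p. one of the four has $m_x(w)\ge1/5$. Apply Lemma 4.3 with $j=1$ and $\chi=1$. ∎

The retained tokens together receive only $O_P(n^{-2})$ of the attention. They are useful because they summarize their descendants.

### 4.5 Frozen Heads Need $n^{\alpha+o(1)}d$ Memory

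In this section $\beta>\beta_c$ and $\tau<\beta\gamma$. We first locate the attention mass. Call $y$ *$\delta$-typical* for $x$ if $|x\wedge y|\le\delta N$, $|y|\ge(1-\delta)N$, and
$$|\ell_x(y_j)-\beta\gamma j|\le\delta N,\qquad|R_{y_j}-\lambda j|\le\delta N\qquad\text{for all }j\le|y|.$$

**Lemma 4.5.** For fixed $\delta>0$, the expected $\mu_x$-mass of the tokens that are not $\delta$-typical is at most $Ce^{-cN}$.

*Proof.* Let $\delta'$ be a small constant multiple of $\delta$. Let $\eta\le\delta'$ be chosen last. We discard polynomially many events, each of exponentially small probability.

By Lemma 4.1, we may condition on a spine with $b>\beta_c$, $|b-\beta|\le\eta$, and $|\ell_i-\tau i|\le\eta N$ for all $i$. By Lemma 3.5(b), applied below an off-spine child of the root, we may assume
$$\sum_ye^{\ell_x(y)}\ge e^{(\beta\gamma-C\eta)N}.$$

Let $\mathcal C$ be a random set of tokens in shell $i$ at depth $i+m$. Suppose that for some $s\ge0$,
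$$\mathbb E\sum_{y\in\mathcal C}e^{\beta_cS^*_y}\le CNe^{m\beta_c\gamma-sN}. \tag{10}$$
We have $\sum_{\mathcal C}e^{bS_y^*}\le(\sum_{\mathcal C}e^{\beta_cS_y^*})^{b/\beta_c}$. By Markov's inequality, except with probability $CNe^{-\eta N}$,
$$\mu_x(\mathcal C)\le\exp\big(-(\beta\gamma-\tau)i-\beta\gamma(N-i-m)-sN+C\eta N\big). \tag{11}$$
By (2) and (4), condition (10) always holds with $s=0$. For small $\eta$, this disposes of all pairs $(i,m)$ with $i>\delta'N$ or $i+m<(1-\delta')N$.

For each remaining pair, let $\mathcal C$ consist of those $y$ for which, at some $l\le m$, one of
$$U=S^*_{y_{i+l}}-\gamma l,\qquad U=R_{y_{i+l}}-R_{x_i}-\lambda l$$
exceeds $\delta'N$ in absolute value. Recall that $\Phi'(\beta_c)=\gamma$ and $\psi'(t_c)=\lambda$. Applying (1) before and after depth $i+l$ gives, for either choice of $U$ and $|t|\le1$,
$$\mathbb E\sum_ye^{\beta_cS_y^*+tU}\le Ce^{m\beta_c\gamma+Ct^2N},$$
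where the sum is over shell $i$ at depth $i+m$. Take $t=\pm c\delta'$ and sum over $l$. This proves (10) with some $s>0$ independent of $\eta$. For small $\eta$, the bound (11) is again exponentially small.

By (5) and the choice of $\delta'$, every token not yet discarded is $\delta$-typical. ∎

**Theorem 4.6.** Suppose $\beta>\beta_c$ and $\tau<\beta\gamma$. Then $M_\varepsilon=n^{\alpha+o(1)}d$ for every sufficiently small fixed $\varepsilon>0$.

By Lemma 4.5, almost all queries attend to tokens of energy about $\lambda N$, and by (3) there are at most about $n^\alpha$ of these. For the lower bound, we show that a query often puts constant mass below one deep node, and that two queries rarely choose the same node.

*Proof of the upper bound.* Fix a small $\delta>0$ and put $s=(\lambda+2)\delta$.

**Alice** retains $y$ if $\|k_y\|^2\ge(\lambda-s)Nd'$, and quantizes with $\Delta=N^{-2}$.

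**Bob** computes attention over the retained tokens.

On $\mathcal G$, every $\delta$-typical token is retained, and every retained token has $R_y\ge(\lambda-2s)N$. By (3), w.h.p. at most $e^{(\theta+3t_cs)N}$ tokens are retained. All values have norm at most $CN\sqrt d$. So by Lemma 4.5, eviction changes $O_x$ by $o(\sqrt d)$ w.h.p. Also $\Gamma\le CN$, so by Lemma 4.2 quantization adds error $o(\sqrt d)$ w.h.p. and costs $O(d\log N)$ bits per token. Since $\delta$ is arbitrary, $M_\varepsilon\le n^{\alpha+o(1)}d$. ∎

*Proof of the lower bound.* Fix a small $\eta>0$. We construct the sets required by Lemma 4.3, with $c_0$ and $p_0$ independent of $\eta$.

**Step 1: a deep node has constant mass.** Let $\mathcal W$ be the set of off-spine nodes of depth greater than $(1-\eta)N$. For $w\in\mathcal W$,
$$\partial m_x(w)/\partial g_w=b\sigma_w\,m_x(w)(1-m_x(w)).$$
Gaussian integration by parts, given the spine and the states, yields
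$$\mathbb E\sum_{w\in\mathcal W}b^2c_x(w)^2=\mathbb E\sum_y\mu_x(y)\sum_{w\in\mathcal W,\ w\preceq y}\big(b^2\sigma_w^2-b\sigma_wg_w\big).$$
If $y$ is $\delta$-typical with $\delta<\eta$, then over the nodes of the inner sum,
$$\textstyle\sum\sigma_w^2=\lambda\eta N+O(\delta N),\qquad\sum b\sigma_wg_w=\beta\gamma\eta N+O(\delta N).$$
The largest absolute inner sum has second moment polynomial in $N$. So the other tokens contribute $o(1)$, by Lemma 4.5 and Cauchy–Schwarz. Now use $b^2\to\beta^2$ in $L^2$, the bound $\sum_wc_x(w)^2\le\sigma_*^2N$, and the fact that $\delta$ is arbitrary. We obtain
$$\mathbb E\sum_{w\in\mathcal W}c_x(w)^2=\lambda(1-\beta_c/\beta)\,\eta N+o(N).$$

Put $c_0=\lambda(1-\beta_c/\beta)/(4\sigma_*)$. For large $N$, some deterministic depth $j>(1-\eta)N$ has $\mathbb E\sum_{|w|=j}c_x(w)^2\ge2\sigma_*c_0$. Since $\sum_{|w|=j}c_x(w)\le\sigma_*$, the maximum of $c_x$ at depth $j$ has mean at least $2c_0$ and is at most $\sigma_*$. Therefore
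$$\Pr\Big[\max_{|w|=j}c_x(w)\ge c_0\Big]\ge c_0/\sigma_*. \tag{12}$$

**Step 2: the view from a key.** Let $i_0=\lfloor\eta N\rfloor$. Call a node $w$ of depth $j$ a *candidate* if $R_w\ge(\lambda-(\lambda+1)\eta)N$. This depends only on the states. For a candidate $w$ and any node $u$, define
$$z_w=W(X_w-X_{w_{i_0}}),\qquad L_w(u)=\sqrt{2\theta}\,\frac{\langle X_u,z_w\rangle}{\|z_w\|}-\theta R_u .$$
For small $\eta$ we have $R_w>R_{w_{i_0}}$, so $z_w\ne0$ almost surely.

Suppose $|x\wedge w|\le i_0$. Then $z_w$ involves no residual on the path to $x$. Given the states and $z_w$, the process $i\mapsto L_w(x_i)$ has independent Gaussian increments whose exponentials have mean $1$. Moreover,
$$\mathbb E\,e^{(1+t)L_w(x_i)}=e^{\theta t(1+t)R_{x_i}}. \tag{13}$$

Let $C_1$ be a large constant independent of $\eta$. By (3), the expected number of candidates is at most $e^{(\theta+C_1\eta)N}$. Say that $x$ *hits* the candidate $w$ if
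$$|x\wedge w|\le i_0,\qquad R_{x_i}\le i+\eta N\ \text{ for all }i,\qquad L_w(x)\ge(\theta-C_1\eta)N .$$

We claim that w.h.p. every depth-$j$ node with $c_x(w)\ge c_0$ is a candidate hit by $x$. By Lemma 4.5, w.h.p. the subtree of every such node contains an $\eta$-typical token. Then $w$ is a candidate, $|x\wedge w|\le i_0$, $R_w\le(\lambda+\eta)N$, and
$$\langle X_x,z_w\rangle=\ell_x(w)-\ell_x(w_{i_0})\ge(\beta\gamma-C\eta)N .$$
As in the proof of Lemma 4.1, Hanson–Wright gives $\|z_w\|^2\le\beta^2R_w/N+\eta$ except with probability $e^{-\omega(N)}$. So w.h.p. this holds for all $w$ at once. By (2), $\gamma/\sqrt\lambda=\sqrt{2\theta}$, and hence $\langle X_x,z_w\rangle/\|z_w\|\ge(\sqrt{2\theta}-C\eta)N$. The bounds on $R_{x_i}$ hold w.h.p. by Lemma 4.1, and the claim follows.

**Step 3: a barrier along the query path.** Put $s=\eta^{1/3}$. Call a hit *regular* if $L_w(x_i)\le\theta i+sN$ for all $i$. Condition on the states and $z_w$, and take $t=s/(2\theta)\le1$. By (13), the probability of a hit that violates the barrier at depth $i$ is at most
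$$e^{-(\theta-C_1\eta)N}\,\mathbb E\,e^{L_w(x)+t(L_w(x_i)-\theta i-sN)}\le\exp\Big(\Big(-\theta+C\eta-\frac{s^2}{4\theta}\Big)N\Big).$$
Here we used $R_{x_i}\le i+\eta N$, without which there is no hit. Summing over $i$ and over candidates, the expected number of irregular hits by $x$ is at most $Ne^{(C\eta-s^2/(4\theta))N}$. This tends to $0$ for small $\eta$.

Let $H_x$ be the set of candidates $w$ that $x$ hits regularly and that satisfy $c_x(w)\ge c_0$. It is $\mathcal I$-measurable. By (12), $\Pr[H_x\ne\emptyset]\ge c_0/(2\sigma_*)$ for large $N$.

**Step 4: collisions are rare.** Suppose $|x\wedge x'|=i$ and both leaves hit $w$ regularly. Then
$$L_w(x)\ge(\theta-C_1\eta)N,\qquad L_w(x')-L_w(x'_i)\ge\theta(N-i)-(C_1\eta+s)N .$$
Given the states and $z_w$, these two events are independent. By Markov's inequality, their joint probability is at most $e^{-\theta N-\theta(N-i)+(2C_1\eta+s)N}$.

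For uniform leaves, $\Pr[|x\wedge x'|=i]\le4^{-i}\le e^{-\theta i}$, by Lemma 3.4. Summing over $i$ and over candidates,
$$\Pr[H_x\cap H_{x'}\ne\emptyset]\le(N+1)\,e^{-(\theta-3C_1\eta-s)N}.$$
Apply Lemma 4.3. Its range of $\varepsilon$ does not depend on $\eta$, so letting $\eta\to0$ gives $M_\varepsilon\ge e^{(\theta-o(1))N}d=n^{\alpha-o(1)}d$. ∎

### 4.6 Local Heads Need Quadratic Memory

**Theorem 4.7.** Suppose $\tau>F(\beta)$. Then $M_\varepsilon=\Theta(n^2d)$ for every sufficiently small fixed $\varepsilon>0$.

*Proof.* Choose $\delta>0$ and a compact interval around $\beta$ on which $F+3\delta\le\tau$. W.h.p. $b$ lies in this interval. Apply Lemma 4.1 to $\ell_N-\ell_i$ and Lemma 3.5(a) to shell $i$. The failure probabilities are summable in $N-i$, and their sum tends to $0$ as $K\to\infty$. By (5), there is therefore a random $K'=O_P(1)$ with
$$\mu_x(\text{shell }i)\le K'e^{-\delta(N-i)}\mu_x(x)\qquad\text{for all }i. \tag{14}$$

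**Lower bound.** Summing (14) gives $1/\mu_x(x)=O_P(1)$. Also $\Pr[\sigma_x=\sigma_*]\ge c$. So for some constant $c_0>0$, the event $c_x(x)\ge c_0$ has probability bounded below. Put $H_x=\{x\}$ on this event and $H_x=\emptyset$ otherwise. Lemma 4.3 applies with $j=N$ and $\chi=n^{-2}$.

**Upper bound.** Alice retains every token. On $\mathcal G$, each $y$ in shell $i$ satisfies $\|v_y-v_x\|\le C(N-i)\sqrt d$. By (14),
$$\Gamma\le\frac2{\sqrt d}\sum_y\mu_x(y)\|v_y-v_x\|=O_P(1).$$
Lemma 4.2 with a small constant $\Delta$ gives $O(n^2d)$ bits. ∎

## 5 Conclusion

Under a scale-invariant hidden Markov tree prior, the quadratic barrier for VAR attention survives for local heads and disappears for diffuse heads. For frozen heads it is replaced by $n^{\alpha+o(1)}d$, where $\alpha$ depends only on the prior. Compared with a Gaussian prior of the same covariance, a sparse prior lowers both this exponent and the threshold at which a head freezes.

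The theorems concern one head of dimension $\omega(\log n)$, with nearest-neighbor up-interpolation and without normalization or positional encoding. We have not tested how well the prior describes the hidden features of trained networks. The phase boundaries, smoother interpolation kernels, and the propagation of error through several layers remain open.
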